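\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\alg}{\mathrm{A}}
\newcommand{\Eb}{\mathrm{Eb}_{\mathrm{A}}^{\psi}}
\newcommand{\EbBlue}{\mathrm{EbBlue}}
\newcommand{\EB}{\phi_{\mathrm{EB}}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Scaling Proof of the Empirical Bayes\\ Theorems for Truth Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truth discovery algorithm merges the conflicting answers of several workers
into one vector. Ben Shabat, Meir and Azriel determined when shrinking this
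vector with the Empirical Bayes Estimator (EBE) lowers the expected error. They
gave a covariance criterion for every unbiased algorithm, and evaluated it under
Normal noise with Stein's lemma. We prove both results without Stein's lemma and
without computing a divergence. The criterion is the expectation of a one-line
identity, as in the original. The simplification is in evaluating it, which we
do by a linear change of variables. For the statements that EBE lowers the risk,
including the James--Stein theorem behind them, this change of variables and the
inequality $e^z\ge 1+z$ replace integration by parts altogether.
\end{abstract}

\section{Introduction}
When Charles Stein told Erich Lehmann that noisy measurements of three unrelated
quantities can be improved by shrinking them together, Lehmann was, by his own
account, ``stunned with disbelief'' \citep{BZ}. Seventy years after
\citet{Stein56}, the usual proof still obtains the critical dimension as a
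constant left over from a sum of partial derivatives.

The same phenomenon is useful in \emph{truth discovery}. Say that several
workers guess the ages of the people in $m$ photographs, and an algorithm merges
their guesses into one age per photograph. \citet{BMA}, henceforth BMA, propose
to pull these $m$ ages towards their average with the Empirical Bayes Estimator.
Their main result says when this second step helps. It consists of an exact
criterion for any unbiased algorithm (their Theorem~4.1) and its explicit form
under Normal noise (their Theorem~4.3). They also prove improvement for known
competences (their Corollary~3.1.1) and give a sufficient condition for
mean-adjusted variance estimators (their Corollary~4.3.2).

Our question concerns the proofs:

\medskip\noindent
\textbf{Is there a direct reason for these results, one that needs neither
Stein's lemma nor a computation in each coordinate?}
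\medskip

There is. Stretch a vector of $m$ answers away from its mean by a factor $s$.
Volume grows by $s^{m-1}$ and the sum of squared deviations grows by $s^2$, so
their ratio grows by $s^{m-3}$. This exponent is the constant $m-3$ in the
estimator.

Section~\ref{sec:prelim} sets up the model and records this observation.
Section~\ref{sec:known} treats known competences, where the argument fits in one
display. Section~\ref{sec:unknown} treats estimated competences and contains the
main result. Section~\ref{sec:compare} compares the old and new proofs, and
Section~\ref{sec:related} discusses earlier work. Full proofs are in the
appendices, and they use no result of BMA or of shrinkage theory.

One limit should be stated plainly. Taken alone, BMA's Theorem~4.1 is the
expansion of a square. Our proof of it is shorter, but it is the same algebra
and we claim no new idea there. The new argument is for the other three
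statements, in which the covariance has to be computed or bounded.

\section{Preliminaries}\label{sec:prelim}
There are $n$ workers and $m>3$ questions, and we put $k:=m-3$. The mean of
$x\in\R^m$ is $\bar x$, and $\vec 1$ is the all-ones vector. All functions are
Borel measurable.

\subsection{Model and Notation}
\paragraph{Observations} Worker $i$ answers $X_{ij}$ to question $j$, whose true
answer is $\mu_j$. These answers form the matrix $\XX$. In the \emph{additive
white Gaussian} (AWG) model they are independent and
$X_{ij}\sim\mathcal N(\mu_j,\sigma_i^2)$ with $\sigma_i>0$.

\paragraph{Algorithms} An algorithm $\alg$ turns the matrix into a vector
$X:=\alg(\XX)\in\R^m$. It is \emph{unbiased} if $E[X]=\mu$ for every $\mu$.

\paragraph{Evaluation} The \emph{risk} of $\alg$ is
$\calR_\mu(\alg):=E\|X-\mu\|^2$. We suppress its dependence on the noise.

\subsection{The Best Linear Unbiased Estimator (BLUE)}
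When the $\sigma_i$ are known, the BLUE $\alg_B$ of \citet{Aitken} returns
\[
X_j=\tilde\sigma^2\sum_{i=1}^n \frac{X_{ij}}{\sigma_i^2},
\qquad\text{where}\quad
\tilde\sigma^2:=\Big(\sum_{i=1}^n\sigma_i^{-2}\Big)^{-1}.
\]
In the AWG model this vector is $\mathcal N(\mu,\tilde\sigma^2I_m)$, which is
all we need to know about it.

\subsection{The Empirical Bayes Estimator (EBE)}
For $x\in\R^m$ write
\[
y:=x-\bar x\vec 1,\qquad Q:=\|y\|^2,\qquad W:=\langle x-\mu,\,y\rangle .
\]
Inside an expectation, $Q$ and $W$ are evaluated at $x=X$.

\begin{definition}[Empirical Bayes Estimator]
For a variance estimate $c\ge0$ and $Q>0$, let $\EB(x,c):=x-kc\,y/Q$.
\end{definition}

Expanding the square shows how much loss the estimator saves:
\begin{equation}\label{eq:loss}
\|x-\mu\|^2-\|\EB(x,c)-\mu\|^2=2k\,\frac{cW}{Q}-k^2\,\frac{c^2}{Q}.
\end{equation}

\subsection{Stretching the Answers}
For $s>0$ and a function $F$ on $\R^m$, let
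\[
T_sx:=\bar x\vec 1+sy,\qquad J(F):=\int_{\R^m}\frac{F(x)}{Q(x)}\,dx .
\]
The linear map $T_s$ fixes $\vec 1$ and multiplies the hyperplane
$\vec 1^{\perp}$ by $s$. Hence $\det T_s=s^{m-1}$ and $Q(T_sx)=s^2Q(x)$.
Substituting $z=T_sx$ gives
\begin{equation}\label{eq:scale}
\boxed{\,J(F\circ T_s)=s^{-k}J(F)\,}
\end{equation}
whenever $F\ge0$ or $J(|F|)<\infty$.

If $X\sim\mathcal N(\mu,\sigma^2I_m)$ has density $p$, then $J(fp)=E[f(X)/Q]$.
Since $T_{1+h}x=x+hy$, we also have, for $h>-1$,
\begin{equation}\label{eq:density}
p(T_{1+h}x)=p(x)\exp\Big(-\frac{hW}{\sigma^2}-\frac{h^2Q}{2\sigma^2}\Big).
\end{equation}
The next lemma covers the integrability that we need
(Appendix~\ref{pf:finite}).

\begin{lemma}\label{lem:finite}
Let $X\sim\mathcal N(\mu,\sigma^2I_m)$. Then $0<E[1/Q]<\infty$. If a random
variable $\psi\ge0$ has $E[\psi^2/Q]<\infty$, then $\psi/Q$, $\psi W/Q$ and
$\psi$ are integrable.
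\end{lemma}

\section{Known Competence}\label{sec:known}
With known competences, BMA's algorithm $\EbBlue$ returns
$\EB(\alg_B(\XX),\tilde\sigma^2)$.

\begin{theorem}[BMA, Corollary 3.1.1]\label{thm:known}
In the AWG model, for all $n$, $\mu$ and $\sigma_1,\dots,\sigma_n$,
\[
\calR_\mu(\alg_B)-\calR_\mu(\EbBlue)=(m-3)^2\,\tilde\sigma^4\,E[1/Q]>0 .
\]
\end{theorem}

In words, the second step always beats the best weighted average. For $n=1$ this
is the James--Stein theorem for shrinkage towards the mean. The proof
(Appendix~\ref{pf:known}) puts \eqref{eq:density} into \eqref{eq:scale} and
bounds the exponential by its tangent line.

\section{Estimated Competence}\label{sec:unknown}
Now let $\alg$ be any algorithm and let $\psi=\psi(\XX)\ge0$ be any variance
estimator. The combined algorithm $\Eb$ returns $\EB(\alg(\XX),\psi(\XX))$.

\subsection{General Model}
As in BMA, the output $X$ is unbiased with finite variances, and its
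distribution is otherwise arbitrary. For $\Eb$ to be defined, $Q$ must be
positive almost surely.

\begin{theorem}[BMA, Theorem 4.1]\label{thm:general}
Let $\alg$ be unbiased. For each $\mu$, we have
$\calR_\mu(\Eb)<\calR_\mu(\alg)$ exactly when
\begin{equation}\label{eq:cond}
2(m-3)\sum_{j=1}^m\Cov\Big(X_j,\frac{\psi\cdot(X_j-\bar X)}{Q}\Big)
-(m-3)^2E\Big[\frac{\psi^2}{Q}\Big]>0 .
\end{equation}
In particular, $\Eb$ has the smaller risk for all $\mu$ if and only if
\eqref{eq:cond} holds for all $\mu$.
\end{theorem}

The proof takes expectations in \eqref{eq:loss} (Appendix~\ref{pf:general}).

\paragraph{Where is the difficulty?} The criterion does not give the sign of the
covariance term, and unbiasedness does not determine it. Take $m=4$,
$v=\frac12(1,-1,1,-1)$ and $X=\mu+\xi v$, with $\xi$ uniform on $[-1,1]$. At
$\mu=2v$,
\[
E[W/Q]=E[\xi/(2+\xi)]=1-\ln3<0 .
\]
By \eqref{eq:loss}, every constant $\psi>0$, however small, then increases the
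risk. A guarantee of improvement therefore has to use the distribution of the
noise.

\subsection{Normal Model}
In BMA's Normal model, $X\sim\mathcal N(\mu,\sigma^2I_m)$ and $\psi=\psi(X)$ is
a function of the aggregated answers. Let $S^2:=Q/(m-1)$ be their sample
variance.

\begin{theorem}[BMA, Theorem 4.3]\label{thm:normal}
In the Normal model, suppose that $\psi$ has all directional derivatives at
every point and that the expectations below are finite. Then
\begin{multline*}
\calR_\mu(\Eb)=\calR_\mu(\alg)+\frac{(m-3)^2}{m-1}
\bigg(E\Big[\frac{\psi^2}{S^2}\Big]-2\sigma^2E\Big[\frac{\psi}{S^2}\Big]\\
-2\sigma^2E\Big[\frac{\sum_j(X_j-\bar X)\,\partial_j\psi}{(m-3)S^2}\Big]\bigg).
\end{multline*}
\end{theorem}

Finiteness is implicit in BMA, who need it to state the formula and to apply
Stein's lemma. Our proof (Appendix~\ref{pf:normal}) applies \eqref{eq:scale} to
$\psi p$ and to its rate of change under stretching.

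\paragraph{Mean-adjusted estimators} To show that the risk goes down, the exact
formula is not needed.

\begin{definition}
Following BMA, $\psi$ is \emph{mean-adjusted} if, for every $j$, we have
$\partial_j\psi\le0$ where $x_j\le\bar x$ and $\partial_j\psi\ge0$ where
$x_j>\bar x$. We call $\psi$ \emph{stretch-monotone} if, for almost every $x$,
we have $\psi(T_sx)\ge\psi(x)$ for all $s>1$.
\end{definition}

\begin{proposition}[cf.\ BMA, Corollary 4.3.2]\label{prop:monotone}
Every mean-adjusted estimator is stretch-monotone. In the Normal model, every
stretch-monotone $\psi$ with $E[\psi^2/S^2]<\infty$ satisfies
\[
\calR_\mu(\Eb)\le\calR_\mu(\alg)+\frac{(m-3)^2}{m-1}
\Big(E\Big[\frac{\psi^2}{S^2}\Big]-2\sigma^2E\Big[\frac{\psi}{S^2}\Big]\Big).
\]
Hence $\calR_\mu(\Eb)<\calR_\mu(\alg)$ as soon as
$E[\psi^2/S^2]<2\sigma^2E[\psi/S^2]$.
\end{proposition}

In words, EBE helps if the variance estimate is not too large and does not drop
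when the answers spread out. The estimator need not even be continuous. BMA
write the displayed bound with a strict inequality. It has to be weak, because a
constant $\psi$ is mean-adjusted and gives equality by
Theorem~\ref{thm:normal}. Their conclusion about improvement is unaffected. The
proof is in Appendix~\ref{pf:monotone}.

\section{Comparison of the Proofs}\label{sec:compare}
Both the standard proof and ours use the expansion \eqref{eq:loss} and need
$E[1/Q]<\infty$. They differ in how they handle $E[\psi W/Q]$.

\paragraph{The standard proof} One first proves Stein's lemma, a Gaussian
integration by parts over the whole line. One then splits $W$ into $m$ terms and
conditions each on the other coordinates. Next one differentiates
$\psi y_j/Q$ by the quotient rule and checks that the result is integrable.
Finally one sums the $m$ derivatives, and $m-3$ appears after cancellation.

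\paragraph{The improvement results} For Theorem~\ref{thm:known} and the bound in
Proposition~\ref{prop:monotone}, these steps are replaced by the substitution
\eqref{eq:scale} and $e^z\ge1+z$. The estimator is never differentiated. There
is no integration by parts, and no limit or derivative passes under an integral.
The only functions we differentiate are $(1+h)^{-k}$ and a quadratic in $h$.

\paragraph{The exact formula} Theorem~\ref{thm:normal} has a derivative in its
statement, so its proof needs some calculus. We use the fundamental theorem of
calculus once, on $[1,2]$, and then Fubini's theorem. This amounts to a radial
integration by parts, with no boundary term to estimate and no derivative of
$1/Q$. The method has one cost. If $\psi$ has directional derivatives but is not
differentiable, rewriting our radial derivative in BMA's coordinates takes a
separate measure-theoretic argument (Appendix~\ref{app:chain}).

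\section{Related work}\label{sec:related}
The truth discovery statements are BMA's, and the estimator is classical
\citep{EM,LC}. \citet{JS} computed the risk of their estimator through
noncentral $\chi^2$ distributions. \citet{Stein81} gave the shorter proof by
integration by parts, which is the simplest earlier proof that we know. It is
the one used by BMA, in the survey of \citet{BS}, and in recent work such as
\citet{GY}. \citet{Stigler} derives shrinkage from a regression viewpoint, and
\citet{BZ} give a geometric explanation that they present as a heuristic.
Monotone shrinkage factors go back to \citet{Baranchik}, and
Proposition~\ref{prop:monotone} is a result of that type.

The closest method is that of \citet[Section~2.2]{LS}. They obtain
one-dimensional Stein identities by differentiating an integral with respect to
a scale parameter, under a domination hypothesis. Two more of our ingredients
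are familiar from elsewhere. The differential form of \eqref{eq:scale} is the
usual first step towards Hardy's inequality, and bounding a likelihood ratio by
$e^z\ge1+z$ is the usual proof that relative entropy is nonnegative. Our
contribution is to use the homogeneity of $dx/Q$ at a finite scale, together
with that bound, to compute the risk. We have not found this argument in the
literature.

\section{Conclusion}
BMA's criterion is an algebraic identity, and under Normal noise a single
scaling law evaluates it. The law also explains the constant in the estimator:
$m-3$ is the number of directions being stretched, less the degree of $Q$.
Normality enters the computation only through \eqref{eq:density}, whose linear
term is the cross term of the squared loss. Future work could look for other
pairs of a noise model and a loss that match in this way.

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:finite}}\label{pf:finite}
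\begin{proof}
The vector $X-\bar X\vec 1$ has a bounded density on $\vec 1^{\perp}$. This
space has dimension $m-1\ge3$, so $\|y\|^{-2}$ is integrable on its unit ball,
and $0<E[1/Q]<\infty$. In absolute value, the three variables are at most
$\psi/\sqrt Q$ times $1/\sqrt Q$, $\|X-\mu\|$ and $\sqrt Q$, respectively. All
these factors are square integrable, so Cauchy--Schwarz applies.
\end{proof}

\subsection{Theorem \ref{thm:known}}\label{pf:known}
\begin{proof}
Here $X\sim\mathcal N(\mu,\sigma^2I_m)$ with $\sigma:=\tilde\sigma$. By
Lemma~\ref{lem:finite} with $\psi=1$, both $M:=E[1/Q]=J(p)$ and $E[W/Q]$ are
finite. For every $h>-1$, equations \eqref{eq:scale} and \eqref{eq:density} and
the bound $e^z\ge1+z$ give
\[
\frac{M}{(1+h)^{k}}
=E\Big[\frac1Q\exp\Big(-\frac{hW}{\sigma^2}-\frac{h^2Q}{2\sigma^2}\Big)\Big]
\ge M-\frac{h}{\sigma^2}E\Big[\frac WQ\Big]-\frac{h^2}{2\sigma^2}.
\]
The two ends are equal at $h=0$, so their difference has a minimum there and
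their slopes agree. That is, $E[W/Q]=k\sigma^2M$. The expectation of
\eqref{eq:loss} with $c=\sigma^2$ is therefore
$2k^2\sigma^4M-k^2\sigma^4M=k^2\sigma^4M>0$.
\end{proof}

\subsection{Theorem \ref{thm:general}}\label{pf:general}
\begin{proof}
The vector $G:=\psi\cdot(X-\bar X\vec 1)/Q$ has $\|G\|^2=\psi^2/Q$. If
$E\|G\|^2<\infty$, unbiasedness gives
$E[\psi W/Q]=E\langle X-\mu,G\rangle=\sum_j\Cov(X_j,G_j)$. By \eqref{eq:loss},
the left side of \eqref{eq:cond} is then $\calR_\mu(\alg)-\calR_\mu(\Eb)$.

If $E\|G\|^2=\infty$, both statements fail. The risk $E\|X-\mu-kG\|^2$ is
infinite, and the left side of \eqref{eq:cond} is $-\infty$ or undefined.
\end{proof}

\subsection{Theorem \ref{thm:normal}}\label{pf:normal}
\begin{proof}
Write $Df(x):=\frac{d}{dh}f(x+hy)\big|_{h=0}$. Then
$D\psi=\sum_jy_j\partial_j\psi$ almost everywhere. This is the chain rule if
$\psi$ is differentiable, and Lemma~\ref{lem:chain} otherwise.

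Let $F:=\psi p$. By \eqref{eq:density}, $DF=(D\psi-\psi W/\sigma^2)\,p$. The
hypotheses and Lemma~\ref{lem:finite} make $J(F)$ and $J(|DF|)$ finite. The
function $s\mapsto F(T_sx)$ has derivative $(DF)(T_sx)/s$ at every $s>0$. By
\eqref{eq:scale}, this derivative is absolutely integrable on
$[1,2]\times\R^m$ against $ds\,dx/Q$, and hence on $[1,2]$ for almost every $x$.
A function that is differentiable at every point of a compact interval, with an
integrable derivative, obeys the fundamental theorem of calculus
\citep[Theorem~7.21]{Rudin}. So for almost every $x$,
\[
F(T_2x)-F(x)=\int_1^2(DF)(T_sx)\,\frac{ds}{s}.
\]
Apply $J$ to both sides, and use Fubini's theorem and \eqref{eq:scale}:
\[
(2^{-k}-1)J(F)=J(DF)\int_1^2s^{-k-1}\,ds=\frac{1-2^{-k}}{k}\,J(DF).
\]
Thus $J(DF)=-kJ(F)$, which reads
\[
E\Big[\frac{\psi W}{Q}\Big]=\sigma^2E\Big[\frac{k\psi+D\psi}{Q}\Big].
\]
Substituting this into the expectation of \eqref{eq:loss} gives
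\[
\calR_\mu(\Eb)-\calR_\mu(\alg)
=k^2E\Big[\frac{\psi^2-2\sigma^2(\psi+D\psi/k)}{Q}\Big].
\]
Since $Q=(m-1)S^2$, this is the claim.
\end{proof}

\subsection{Proposition \ref{prop:monotone}}\label{pf:monotone}
\begin{proof}
Let $\psi$ be mean-adjusted, let $h>0$, and let $x$ have all $y_j\ne0$, as
almost every $x$ does. The segment from $x$ to $x+hy$ lies in the open set of
points $z$ for which each $z_j-\bar z$ has the sign of $y_j$. Join its endpoints
by the steps $(h/N)y_je_j$, $j=1,\dots,m$, repeated $N$ times, where $e_j$ is
the $j$-th unit vector. For large $N$ this path stays in the open set, on which
$y_j\partial_j\psi\ge0$. By the mean value theorem no step decreases $\psi$.
Hence $\psi$ is stretch-monotone.

Now let $\psi$ be stretch-monotone with $E[\psi^2/Q]<\infty$, and put
$M:=E[\psi/Q]$. For $h>0$, \eqref{eq:scale}, monotonicity, \eqref{eq:density}
and $e^z\ge1+z$ give
\begin{align*}
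\frac{M}{(1+h)^{k}}=J\big((\psi p)\circ T_{1+h}\big)
&\ge J\big(\psi\cdot(p\circ T_{1+h})\big)\\
&\ge M-\frac{h}{\sigma^2}E\Big[\frac{\psi W}{Q}\Big]
-\frac{h^2}{2\sigma^2}E[\psi].
\end{align*}
All terms are finite by Lemma~\ref{lem:finite}. The two ends are equal at $h=0$,
and comparing their right derivatives there gives
$E[\psi W/Q]\ge k\sigma^2M$. Substituting this into the expectation of
\eqref{eq:loss}, with $Q=(m-1)S^2$, proves the bound.
\end{proof}

\section{Estimators with Only Directional Derivatives}\label{app:chain}
This appendix is needed only for Theorem~\ref{thm:normal}, and only when $\psi$
is not differentiable. The lemma is a variant of Stepanov's classical theorem on
approximate differentiability \citep[see][3.1.4]{Federer}. We prove it directly.

\begin{lemma}\label{lem:chain}
If $\psi$ has all directional derivatives at every point, then
$D\psi=\sum_jy_j\partial_j\psi$ almost everywhere.
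\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a ball $B$ centered at the origin. The functions
\[
\omega_r(z):=\max_j\sup_{0<|t|<1/r}
\Big|\frac{\psi(z+te_j)-\psi(z)}{t}-\partial_j\psi(z)\Big|,
\qquad r=1,2,\dots,
\]
tend to $0$ pointwise. They are measurable, since $\psi$ is continuous along
lines and so rational $t$ suffice. By the theorems of Egorov and Lusin, there is
a compact $K\subset2B$ with $|2B\setminus K|<\varepsilon$ on which
$\omega_r\to0$ uniformly and every $\partial_j\psi$ is continuous.

For $0\le j\le m$, the linear maps
$L_{j,h}x:=x+h(y_1,\dots,y_j,0,\dots,0)$ tend to the identity as $h\to0$. For
small $h$ they map $B$ into $2B$ and have determinant at least $1/2$. Hence all
$x\in B$ outside a set of measure at most $2m\varepsilon$ satisfy
\begin{equation}\label{eq:inK}
L_{0,h}x,\ \dots,\ L_{m-1,h}x\in K .
\end{equation}
By Fatou's lemma, all $x\in B$ outside a set of measure at most $2m\varepsilon$
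satisfy \eqref{eq:inK} for infinitely many $h\in\{1,\frac12,\frac13,\dots\}$.
Such an $x=L_{0,h}x$ lies in $K$. Along these $h$, the two properties of $K$
give
\begin{align*}
\frac{\psi(x+hy)-\psi(x)}{h}
&=\sum_{j=1}^m\frac{\psi(L_{j-1,h}x+hy_je_j)-\psi(L_{j-1,h}x)}{h}\\
&\longrightarrow\sum_{j=1}^my_j\,\partial_j\psi(x).
\end{align*}
The left side tends to $D\psi(x)$. Since $\varepsilon$ and $B$ were arbitrary,
the lemma follows.
\end{proof}

\end{document}
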